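\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{geometry}
\numberwithin{equation}{section}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{teo}[lemma]{Theorem}
\newtheorem{prop}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{deff}[lemma]{Definition}

\newcommand{\Hn}{\mathbb{H}^n}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ob}{\overline{\Omega}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cb}{\overline{c}}

\begin{document}

\title{Wardrop equilibria in the Heisenberg group by convex separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Congested optimal transport, Wardrop equilibrium, Heisenberg group, Hahn--Banach theorem}

\begin{abstract}
We give a short, self-contained proof of a theorem of Circelli and Citti: in a bounded $C^{1,1}$ domain of the Heisenberg group, the congested optimal transport problem has solutions, and these are exactly the horizontal Wardrop equilibria. The main step is the separation of two convex sets of measures. The same step shows that traffic plans of finite cost exist for arbitrary marginals, so that this hypothesis can be removed from the theorem.
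\end{abstract}

\maketitle

\section{Introduction}

Traffic on a network is in equilibrium in the sense of Wardrop \cite{Wardrop} when every route in use is a cheapest one, given the congestion. Beckmann, McGuire and Winsten \cite{BMW} identified such equilibria with the minimizers of a convex functional. In \cite{CJS}, Carlier, Jimenez and Santambrogio carried this correspondence over to convex Euclidean domains, describing the traffic by a probability measure $Q$ on curves and the congestion by its intensity $i_Q$. Circelli and Citti \cite{CC} then treated bounded $C^{1,1}$ domains of the Heisenberg group $\Hn$, where only horizontal curves are allowed; see also \cite{Thesis}. For the formulations in terms of vector fields, see \cite{BP} in the Euclidean case and \cite{CClop} in $\Hn$.

The main result of \cite{CC} (Theorems 5.6 and 5.7 there) concerns a congestion function $g=G'$ with growth of order $p-1$, where $1<p<\frac{N}{N-1}$ and $N=2n+2$. It states that, if some admissible $Q$ has $i_Q\in L^p$, then $\int G(i_Q)\,dx$ attains its minimum and its minimizers are the Wardrop equilibria. The difficulty is that the weight $\phi=g(i_Q)$ only belongs to $L^q$, $q=\frac{p}{p-1}$, so that the associated distance $\cb_\phi$ has to be defined by relaxation. Everything rests on the identity
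\begin{equation}\label{intro}
\inf_{Q:\ i_Q\in L^p}\int\phi\, i_Q\,dx=\min_{\gamma}\int \cb_\phi\,d\gamma,
\end{equation}
where $\gamma$ ranges over transport plans. One cannot prove it by just sending the mass along almost shortest curves, since the resulting intensity may be singular. For this step \cite{CC} refers to the Euclidean argument of \cite[Proposition 3.9]{CJS}. That argument solves a sequence of regularized congestion problems, proves the convergence of their solutions by strict convexity, and passes to the limit in their optimality conditions.

In this paper we obtain \eqref{intro} directly, for every non-negative $\phi\in L^q$. If $m$ is smaller than the left-hand side, the measures that dominate a traffic intensity form a closed convex set which misses the compact convex set $\{j\geq0:\int\phi j\,dx+\varepsilon\|j\|_p\leq m\}$. A functional separating the two sets is a continuous function, and it provides exactly the approximation of $\phi$ that the definition of $\cb_\phi$ asks for. No auxiliary minimization problem and no strict convexity are involved. Since the right-hand side of \eqref{intro} is finite, we also get plans with $i_Q\in L^p$ for all marginals. Thus transport densities, the solution of the Monge problem in $\Hn$ and the measure contraction property are not needed. The geometry enters only through the compactness of the weighted distances. We prove it by averaging along an explicit chain of balls, without Sobolev embeddings, and with a single formula for interior, characteristic and non-characteristic points.

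Several ingredients come from earlier work. The definitions, Lemmas \ref{tight} and \ref{length}, and the deduction of the theorem from \eqref{intro} follow \cite{CJS,CC}; we include the proofs. The separation step is in the spirit of the duality between modulus and plans of Ambrosio, Di Marino and Savar\'e \cite{ADS}; see also the minimax argument in \cite[Section 3.3]{AILP}. Summing averages along chains of balls is a classical technique, see \cite{HK}. Lemma \ref{balls} is an elementary substitute for the much stronger theorem of Monti and Morbidelli \cite{MM}, by which $C^{1,1}$ domains in groups of step two are non-tangentially accessible.

Section 2 fixes the notation. Section 3 deals with weighted distances. In Section 4 we prove \eqref{intro} and then the main result, Theorem \ref{main}.

\section{Preliminaries}

\subsection{The Heisenberg group $\Hn$}
We identify $\Hn$ with $\R^{2n+1}$, with the product
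\[
x\cdot y=\Big(x_1+y_1,\dots,x_{2n}+y_{2n},\ x_{2n+1}+y_{2n+1}+\frac12\sum_{j=1}^n(x_jy_{n+j}-x_{n+j}y_j)\Big)
\]
and the dilations $\delta_sx=(sx_1,\dots,sx_{2n},s^2x_{2n+1})$. Left and right translations are affine maps preserving the Lebesgue measure. The symbols $|\cdot|$ and $\langle\cdot,\cdot\rangle$ refer to the Euclidean structure.

Let $X_j$ be the left-invariant vector field equal to $\partial_{x_j}$ at the origin. A Lipschitz curve $\sigma:[0,1]\to\R^{2n+1}$ is \emph{horizontal} if $\dot\sigma=\sum_{j=1}^{2n}h_jX_j(\sigma)$ almost everywhere. In that case $|\dot\sigma|_H:=|h|$ and $\ell_H(\sigma):=\int_0^1|\dot\sigma|_H\,dt$. The Carnot--Carath\'eodory distance $d(x,y)$ is the infimum of $\ell_H$ over the horizontal curves from $x$ to $y$.

We use the following standard facts, see \cite{ABB} and \cite[Section 11]{HK}. The distance $d$ is finite, geodesic and left-invariant, it induces the Euclidean topology, and $d(\delta_sx,\delta_sy)=s\,d(x,y)$. Its open balls $B(x,r)$ have measure proportional to $r^N$, where $N=2n+2$. The horizontal curves are the $d$-Lipschitz curves, and $\ell_H$ is their length with respect to $d$.

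\subsection{Standing assumptions}
Throughout the paper, $\Omega\subset\Hn$ is a bounded connected open set with Euclidean $C^{1,1}$ boundary. Thus $\Omega=\{\rho>0\}$ for a function $\rho\in C^{1,1}(\R^{2n+1})$ with $\nabla\rho\neq0$ on $\partial\Omega$. We fix
\[
1<p<\frac{N}{N-1},\qquad q:=\frac{p}{p-1}>N,\qquad \alpha:=1-\frac Nq>0.
\]
We write $C_+$, $L^p_+$, $L^q_+$ for the cones of non-negative functions in $C(\Ob)$, $L^p(\Omega)$, $L^q(\Omega)$. The space $\mathcal M(\Ob)=C(\Ob)^*$ carries the weak$^*$ topology, and $j\in L^p(\Omega)$ is identified with the measure $j\,dx$. The letter $C$ denotes constants depending only on $\Omega$, $n$ and $p$.

\section{Weighted distances with $L^q$ weights}

Let $H$ be the set of horizontal curves $\sigma:[0,1]\to\Ob$, with the topology of uniform convergence. For $\psi\in C_+$ and $x,y\in\Ob$ we set
\[
L_\psi(\sigma):=\int_0^1\psi(\sigma)|\dot\sigma|_H\,dt,\qquad
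c_\psi(x,y):=\inf\{L_\psi(\sigma):\sigma\in H,\ \sigma(0)=x,\ \sigma(1)=y\}.
\]
The function $c_\psi$ is symmetric and satisfies the triangle inequality. If $y\in B(x,r)\subset\Omega$, then $c_\psi(x,y)\leq\|\psi\|_\infty d(x,y)$. Since $\Omega$ is connected, $c_\psi$ is therefore finite and continuous on $\Omega\times\Omega$. To control it up to the boundary we attach a chain of interior balls to each point of $\Ob$.

\begin{lemma}\label{balls}
There exist $\eta,\lambda\in(0,1)$ and, for each $s\in(0,1]$, a continuous map $\Ob\ni x\mapsto x_s\in\Omega$, such that
\[
B(x_s,6\eta s)\subset\Omega,\qquad d(x_s,x_{\lambda s})\leq\eta s,\qquad \lim_{s\to0}x_s=x.
\]
\end{lemma}

\begin{proof}
Let $v(x)$ be the Euclidean gradient of $w\mapsto\rho(x\cdot w)$ at $w=0$. It is continuous in $x$ and does not vanish on $\partial\Omega$, so $\beta:=\min_{\Ob}(\rho+|v|)>0$. For $x\in\Ob$ and $s\in(0,1]$ put
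\[
\xi_s:=\delta_sv(x),\qquad m_s:=\rho(x)+|\xi_s|\geq\beta s^2.
\]
Since $|\delta_sw|\leq s|w|$, Taylor's formula gives $M>0$, independent of $x$ and $s$, such that
\[
\rho(x\cdot\delta_sw)\geq\rho(x)+\langle\xi_s,w\rangle-Ms^2|w|^2,\qquad |w|\leq1.
\]
We fix $\kappa\in(0,\frac12]$ with $8M\kappa<\beta$ and define
\[
u_s:=\kappa\,\xi_s/m_s,\qquad x_s:=x\cdot\delta_su_s.
\]
Then $x_s$ is continuous in $x$, and $x_s\to x$ as $s\to0$ because $|u_s|\leq\kappa$.

We have $\langle\xi_s,u_s\rangle=\kappa|\xi_s|^2/m_s\geq\kappa(|\xi_s|-\rho(x))$. Hence, if $|w-u_s|\leq\kappa/2$,
\[
\rho(x\cdot\delta_sw)\geq(1-\kappa)\rho(x)+\frac\kappa2|\xi_s|-4M\kappa^2s^2\geq\frac\kappa2\big(m_s-8M\kappa s^2\big)>0.
\]
Choose $\eta$ so small that $B(u,6\eta)\subset\{w:|w-u|\leq\kappa/2\}$ whenever $|u|\leq1$. It follows that $B(x_s,6\eta s)=x\cdot\delta_sB(u_s,6\eta)\subset\Omega$.

Finally, $d(x_s,x_{\lambda s})=s\,d(u_s,\delta_\lambda u_{\lambda s})$ for $\lambda\in(0,1)$, and
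\[
\delta_\lambda u_{\lambda s}=\frac{m_s}{m_{\lambda s}}\,\delta_{\lambda^2}u_s,\qquad 1\leq\frac{m_s}{m_{\lambda s}}\leq\lambda^{-2}.
\]
Each coordinate of $u_s$ is thus multiplied by a factor in $[\lambda^4,1]$, and $|u_s-\delta_\lambda u_{\lambda s}|\leq1-\lambda^4$. As $d$ is uniformly continuous on compact sets, it suffices to take $\lambda$ close to $1$.
\end{proof}

If each of $E,F$ is either a ball contained in $\Omega$ or a point of $\Ob$, we denote by $A_\psi(E,F)$ the mean value of $c_\psi$ over $E\times F$. These means inherit symmetry and the triangle inequality from $c_\psi$.

\begin{lemma}\label{mean}
If $\psi\in C_+$, $B=B(z,r)$ and $B(z,3r)\subset\Omega$, then $A_\psi(B,B)\leq Cr^\alpha\|\psi\|_q$.
\end{lemma}

\begin{proof}
Fix $w\in B(0,2r)$ and a geodesic $\sigma$ from $0$ to $w$. For $y\in B$, the curve $y\cdot\sigma$ joins $y$ to $y\cdot w$ inside $B(z,3r)$. Right translations preserve the measure, so
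\[
\int_Bc_\psi(y,y\cdot w)\,dy\leq\int_0^1|\dot\sigma(t)|_H\int_B\psi(y\cdot\sigma(t))\,dy\,dt\leq2r\int_{B(z,3r)}\psi\,dx\leq Cr^{N+\alpha}\|\psi\|_q.
\]
Since $B\subset y\cdot B(0,2r)$ for every $y\in B$, integration in $w$ gives $\int_B\int_Bc_\psi\leq Cr^{2N+\alpha}\|\psi\|_q$.
\end{proof}

\begin{prop}\label{ascoli}
For every $R>0$, the set $\{c_\psi:\psi\in C_+,\ \|\psi\|_q\leq R\}$ is a relatively compact subset of $C(\Ob\times\Ob)$.
\end{prop}

\begin{proof}
For $x\in\Ob$ and $s\in(0,1]$ let $B_s(x):=B(x_s,\eta s)$. Lemma \ref{mean}, applied to $B(x_s,2\eta s)$, gives
\begin{equation}\label{step}
A_\psi(B_s(x),F)\leq CRs^\alpha\quad\text{for every ball $F\subset B(x_s,2\eta s)$ of radius at least $\lambda\eta s$.}
\end{equation}
This applies to $F=B_{\lambda s}(x)$, and also to $F=B_s(y)$ if $d(x_s,y_s)\leq\eta s$.

Starting from any point of $B_s(x)$, follow geodesics through $x_s,x_{\lambda s},x_{\lambda^2s},\dots$. By Lemma \ref{balls} they lie in $\Omega$, have total length at most $Cs$ and converge to $x$. Together they form a curve of $H$ ending at $x$. Hence $A_\psi(x,B_s(x))\leq Cs\|\psi\|_\infty$, which tends to $0$ with $s$. The triangle inequality and \eqref{step} now yield
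\[
A_\psi(x,B_s(x))\leq\sum_{k\geq0}A_\psi\big(B_{\lambda^ks}(x),B_{\lambda^{k+1}s}(x)\big)\leq CRs^\alpha.
\]
By uniform continuity of $x\mapsto x_s$, there is $r(s)>0$ such that $d(x,y)\leq r(s)$ implies $d(x_s,y_s)\leq\eta s$. For such $x,y\in\Ob$,
\begin{equation}\label{modulus}
c_\psi(x,y)\leq A_\psi(x,B_s(x))+A_\psi(B_s(x),B_s(y))+A_\psi(B_s(y),y)\leq CRs^\alpha.
\end{equation}
Since $\Ob$ is compact and connected, any two of its points are linked by a bounded number of steps of size at most $r(1)$. So the functions $c_\psi$ are uniformly bounded. They are equicontinuous by \eqref{modulus}, because $|c_\psi(x,y)-c_\psi(x',y')|\leq c_\psi(x,x')+c_\psi(y,y')$. The Ascoli--Arzel\`a theorem concludes the proof.
\end{proof}

We can now recall from \cite{CJS,CC} the distance associated with a summable weight. It is denoted by $c_\phi$ in \cite{CC}.

\begin{deff}
For $\phi\in L^q_+$, let $\mathcal C(\phi)$ be the set of all limits in $C(\Ob\times\Ob)$ of sequences $(c_{\psi_k})$, where $\psi_k\in C_+$ and $\psi_k\to\phi$ in $L^q$. We put
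\[
\cb_\phi(x,y):=\sup\{c(x,y):c\in\mathcal C(\phi)\}.
\]
\end{deff}

By Proposition \ref{ascoli}, $\mathcal C(\phi)$ is non-empty, bounded and equicontinuous. Therefore $\cb_\phi\in C(\Ob\times\Ob)$.

\section{Congested optimal transport in $\Hn$}

\subsection{Traffic plans and their intensities}
Let $\mu,\nu$ be probability measures on $\Ob$, and let $\Pi(\mu,\nu)$ be the set of probability measures on $\Ob\times\Ob$ with these marginals. We fix a non-empty, convex, weakly closed set $\Pi\subset\Pi(\mu,\nu)$. The main case in \cite{CC} is $\Pi=\Pi(\mu,\nu)$; the constrained variants mentioned there, such as $\Pi=\{\overline\gamma\}$, require no extra work.

Given a Borel probability measure $Q\in\mathcal P(H)$, we denote by $\gamma_Q$ its image under $\sigma\mapsto(\sigma(0),\sigma(1))$. If $\int\ell_H\,dQ<\infty$, its \emph{horizontal traffic intensity} is the positive measure $i_Q\in\mathcal M(\Ob)$ given by
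\[
\int\psi\,di_Q=\int_HL_\psi\,dQ,\qquad\psi\in C_+.
\]
Here $L_\psi$ is lower semicontinuous on $H$, hence Borel. Indeed, since $\ell_H$ is the metric length and $\psi\circ\sigma$ is uniformly continuous, $L_\psi$ is the supremum, over the partitions $(t_l)$ of $[0,1]$, of the continuous functions
\[
\sigma\mapsto\sum_l d(\sigma(t_l),\sigma(t_{l+1}))\min_{[t_l,t_{l+1}]}\psi\circ\sigma.
\]
We consider the convex sets of \emph{horizontal traffic plans}
\[
\cQ:=\Big\{Q\in\mathcal P(H):\gamma_Q\in\Pi,\ \int\ell_H\,dQ<\infty\Big\},\qquad \cQ^p:=\{Q\in\cQ:i_Q\in L^p(\Omega)\}.
\]

\begin{lemma}\label{tight}
Let $Q_k\in\mathcal P(H)$ satisfy $\sup_k\int\ell_H\,dQ_k<\infty$. Then there is $Q\in\mathcal P(H)$ such that, along a subsequence,
\[
\gamma_{Q_k}\rightharpoonup\gamma_Q,\qquad\int L_\psi\,dQ\leq\liminf_k\int L_\psi\,dQ_k\quad\text{for all }\psi\in C_+.
\]
\end{lemma}

\begin{proof}
For $\sigma\in H$, the function $\tau_\sigma(t):=\big(t+\ell_H(\sigma|_{[0,t]})\big)/\big(1+\ell_H(\sigma)\big)$ is a homeomorphism of $[0,1]$. The curve $\tilde\sigma:=\sigma\circ\tau_\sigma^{-1}$ is $(1+\ell_H(\sigma))$-Lipschitz for $d$, and has the same endpoints and weighted lengths as $\sigma$. The map $\sigma\mapsto\tilde\sigma$ is Borel, because each $\sigma\mapsto\tau_\sigma(t)$ is Borel, and inversion and composition are continuous for the uniform topology. So we may replace each $Q_k$ by its image under this map.

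The $R$-Lipschitz curves form a compact subset of $H$, hence Markov's inequality shows that $(Q_k)$ is now tight. By Prokhorov's theorem a subsequence converges weakly to some $Q\in\mathcal P(H)$. The endpoint map is continuous and $L_\psi\geq0$ is lower semicontinuous, which gives both claims.
\end{proof}

\begin{lemma}\label{closed}
\begin{enumerate}
\item[(i)] If $\gamma\in\Pi$ and $\psi\in C_+$ is strictly positive, there is $Q\in\cQ$ with $\int\psi\,di_Q\leq\int c_\psi\,d\gamma$.
\item[(ii)] The set $\mathcal K:=\{i\in\mathcal M(\Ob):i\geq i_Q\text{ for some }Q\in\cQ\}$ is non-empty, convex and weakly$^*$ closed.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Take finitely supported probability measures $\gamma_k\rightharpoonup\gamma$ on $\Ob\times\Ob$. Choosing an almost optimal curve for each atom, we get $Q_k\in\mathcal P(H)$ with $\gamma_{Q_k}=\gamma_k$ and $\int L_\psi\,dQ_k\leq\int c_\psi\,d\gamma_k+1/k$. The right-hand side tends to $\int c_\psi\,d\gamma$, since $c_\psi$ is continuous. As $\min\psi>0$, Lemma \ref{tight} applies and provides $Q$, with $\gamma_Q=\gamma$.

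(ii) The set $\mathcal K$ is non-empty by (i), and convex because $Q\mapsto i_Q$ is affine. The cone of positive measures is weakly$^*$ closed and metrizable, so it is enough to consider sequences. If $i_k\geq i_{Q_k}$ with $Q_k\in\cQ$ and $i_k\rightharpoonup i$, then the masses $\int\ell_H\,dQ_k\leq i_k(\Ob)$ are bounded. Lemma \ref{tight} gives $Q\in\cQ$ with $\int\psi\,di_Q\leq\int\psi\,di$ for all $\psi\in C_+$, that is, $i\geq i_Q$.
\end{proof}

The next lemma defines the length $L_\phi$ for a summable weight.

\begin{lemma}\label{length}
Let $Q\in\cQ^p$ and $\phi\in L^q_+$. There is $L_\phi\in L^1(Q)$ such that $L_{\psi_k}\to L_\phi$ in $L^1(Q)$ whenever $\psi_k\in C_+$ and $\psi_k\to\phi$ in $L^q$. Moreover,
\[
\int L_\phi\,dQ=\int_\Omega\phi\,i_Q\,dx,\qquad L_\phi(\sigma)\geq\cb_\phi(\sigma(0),\sigma(1))\quad\text{for $Q$-a.e. }\sigma.
\]
\end{lemma}

\begin{proof}
For $\psi,\psi'\in C_+$ we have $\int|L_\psi-L_{\psi'}|\,dQ\leq\int L_{|\psi-\psi'|}\,dQ\leq\|i_Q\|_p\|\psi-\psi'\|_q$. This gives $L_\phi$ and the equality. If $c=\lim c_{\psi_k}\in\mathcal C(\phi)$, passing to the limit in $L_{\psi_k}(\sigma)\geq c_{\psi_k}(\sigma(0),\sigma(1))$ shows that $L_\phi(\sigma)\geq c(\sigma(0),\sigma(1))$ for $Q$-a.e.\ $\sigma$. Finally, $C(\Ob\times\Ob)$ is separable, so $\cb_\phi$ is the supremum of countably many such $c$.
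\end{proof}

\subsection{The separation argument}
We now prove \eqref{intro}, with the convention $\inf\emptyset=+\infty$.

\begin{prop}\label{duality}
For every $\phi\in L^q_+$,
\[
\inf_{Q\in\cQ^p}\int_\Omega\phi\,i_Q\,dx=\min_{\gamma\in\Pi}\int\cb_\phi\,d\gamma.
\]
In particular, $\cQ^p\neq\emptyset$.
\end{prop}

\begin{proof}
The minimum exists and is finite, because $\cb_\phi$ is continuous and $\Pi$ is compact. The inequality $\geq$ follows from Lemma \ref{length}. For the converse, let $m$ be any positive number strictly smaller than the infimum; if there is none, there is nothing to prove. Given $\varepsilon>0$, set
\[
\mathcal F:=\Big\{j\in L^p_+:\int_\Omega\phi j\,dx+\varepsilon\|j\|_p\leq m\Big\}.
\]
This set is convex, closed and bounded in $L^p$. It is therefore weakly compact in $L^p$, and weakly$^*$ compact in $\mathcal M(\Ob)$. It does not meet $\mathcal K$: if $Q\in\cQ$ and $i_Q\leq j\in\mathcal F$, then $Q\in\cQ^p$ and $\int\phi\,i_Q\,dx\leq m$, against the choice of $m$.

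By the Hahn--Banach theorem there is $f\in C(\Ob)$ such that $\sup_{j\in\mathcal F}\int fj\,dx<\inf_{i\in\mathcal K}\int f\,di$. Since $0\in\mathcal F$ and $\mathcal K\neq\emptyset$, this infimum is positive and finite. After scaling $f$ we have
\begin{equation}\label{sep}
\int_\Omega fj\,dx\leq m\leq\int f\,di_Q\qquad\text{for all }j\in\mathcal F,\ Q\in\cQ.
\end{equation}
By homogeneity, the first inequality says that $\int(f-\phi)j\,dx\leq\varepsilon\|j\|_p$ for every $j\in L^p_+$. In other words, $\|(f-\phi)^+\|_q\leq\varepsilon$.

Choose a strictly positive $h\in C_+$ with $\|h-\phi\|_q\leq\varepsilon$, and put $\psi_\varepsilon:=\max\{f,h\}$. Since $|\psi_\varepsilon-\phi|\leq(f-\phi)^++|h-\phi|$, we have $\|\psi_\varepsilon-\phi\|_q\leq2\varepsilon$. Since $\psi_\varepsilon\geq f$, Lemma \ref{closed}(i) and the second inequality in \eqref{sep} give
\[
\int c_{\psi_\varepsilon}\,d\gamma\geq m\qquad\text{for all }\gamma\in\Pi.
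\]
By Proposition \ref{ascoli}, $c_{\psi_\varepsilon}$ converges uniformly along some sequence $\varepsilon\to0$. The limit belongs to $\mathcal C(\phi)$, so it is at most $\cb_\phi$. Hence $\int\cb_\phi\,d\gamma\geq m$ for all $\gamma\in\Pi$, as required.
\end{proof}

\subsection{Horizontal Wardrop equilibria}
Let $g:[0,\infty)\to[0,\infty)$ be continuous and non-decreasing, and assume that for some $a,b>0$
\begin{equation}\label{growth}
a\,t^{p-1}\leq g(t)\leq b\,(t^{p-1}+1),\qquad t\geq0.
\end{equation}
Put $G(t):=\int_0^tg(z)\,dz$. For $Q\in\cQ^p$, the weight $\phi_Q:=g(i_Q)$ belongs to $L^q_+$.

\begin{deff}
A plan $Q\in\cQ^p$ is a \emph{horizontal Wardrop equilibrium} if
\begin{enumerate}
\item[(W1)] $L_{\phi_Q}(\sigma)=\cb_{\phi_Q}(\sigma(0),\sigma(1))$ for $Q$-a.e.\ $\sigma\in H$;
\item[(W2)] $\gamma_Q$ minimizes $\int\cb_{\phi_Q}\,d\gamma$ among all $\gamma\in\Pi$.
\end{enumerate}
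\end{deff}

For $\Pi=\Pi(\mu,\nu)$, the following statement contains \cite[Theorems 5.6 and 5.7]{CC}, where it is assumed in addition that $\cQ^p\neq\emptyset$ and that $g$ is strictly increasing.

\begin{teo}\label{main}
Let $\Omega\subset\Hn$ be a bounded $C^{1,1}$ domain, let $1<p<\frac{N}{N-1}$, and let $g$ be continuous, non-decreasing and satisfy \eqref{growth}. For all $\mu,\nu\in\mathcal P(\Ob)$ and every non-empty, convex, weakly closed $\Pi\subset\Pi(\mu,\nu)$, the problem
\begin{equation}\label{problem}
\inf_{Q\in\cQ^p}\int_\Omega G(i_Q)\,dx
\end{equation}
has a solution. Its solutions are exactly the horizontal Wardrop equilibria.
\end{teo}

\begin{proof}
The function $G$ is convex and non-decreasing. In particular,
\begin{equation}\label{convex}
\int_\Omega G(j')\,dx\geq\int_\Omega G(j)\,dx+\int_\Omega g(j)(j'-j)\,dx,\qquad j,j'\in L^p_+.
\end{equation}

\emph{Existence.} By Proposition \ref{duality} and \eqref{growth}, the infimum \eqref{problem} is finite and the intensities of a minimizing sequence $(Q_k)$ are bounded in $L^p$. Let $j$ be the weak limit of a subsequence. Since $\mathcal K$ is closed, $j\geq i_Q$ for some $Q\in\cQ$. Then $Q\in\cQ^p$ and, by \eqref{convex},
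\[
\int_\Omega G(i_Q)\,dx\leq\int_\Omega G(j)\,dx\leq\liminf_k\int_\Omega G(i_{Q_k})\,dx.
\]

\emph{Characterization.} A plan $Q\in\cQ^p$ solves \eqref{problem} if and only if
\begin{equation}\label{first}
\int_\Omega\phi_Q\,i_Q\,dx=\inf_{Q'\in\cQ^p}\int_\Omega\phi_Q\,i_{Q'}\,dx.
\end{equation}
Sufficiency follows from \eqref{convex}. Necessity follows by differentiating the cost of $(1-t)Q+tQ'$ at $t=0^+$, the difference quotients being dominated by $(i_Q+i_{Q'})\,g(i_Q+i_{Q'})\in L^1(\Omega)$.

On the other hand, for every $Q\in\cQ^p$, Lemma \ref{length} and Proposition \ref{duality} give
\[
\int_\Omega\phi_Q\,i_Q\,dx=\int L_{\phi_Q}\,dQ\geq\int\cb_{\phi_Q}\,d\gamma_Q\geq\min_{\gamma\in\Pi}\int\cb_{\phi_Q}\,d\gamma=\inf_{Q'\in\cQ^p}\int_\Omega\phi_Q\,i_{Q'}\,dx.
\]
Thus \eqref{first} holds if and only if both inequalities are equalities. By Lemma \ref{length}, equality in the first one is equivalent to (W1). Equality in the second one is (W2).
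\end{proof}

\end{document}
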